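# A Bound on the Strength and Length of the Vortices Produced by One Obstacle of Bounded Order in a Stokes Channel Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the shape of an obstacle can make the vortices of a planar Stokes flow arbitrarily strong or long. The flow fills an infinite straight channel with no-slip walls and no body force. It passes one Lipschitz obstacle that meets each line inclined at $\pm15^\circ$ to the walls in at most $N$ intervals, so that $N=1$ for convex obstacles. We prove that the stream function is at most $C^N$ times the flux, and that all eddies end within $CN$ channel widths of the obstacle. The constant $C$ is absolute: no uniform cone property and no minimal distance to the walls are needed. In contrast, the curl and *det-grad* functionals are unbounded on ellipses of fixed area. The proof rests on a borderline decay estimate for clamped biharmonic functions in subdomains of a half-plane, and an explicit example shows that this estimate fails for arbitrary subdomains. Whether the dependence on $N$ can be removed for a single obstacle is left open.

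## Introduction

In some applications the vortices behind a body are wanted. Goto, Nakajima and Notsu [5] related the memory of a fluid reservoir computer to the length of the twin vortex behind a cylinder. With this motivation, Simon and Notsu [15] optimized an obstacle in a Stokes channel flow so as to increase
$$J_1=\frac12\int|\nabla\times\boldsymbol u|^2,\qquad J_2=\int h(\det\nabla\boldsymbol u),\qquad h(t)=\frac{t_+^3}{1+t^2},$$
under a perimeter penalty, a volume constraint and a uniform cone property. The second functional comes from Kasumba and Kunisch [6]. In Navier–Stokes simulations, the shapes found in [15], some of them bean-like, had longer twin vortices than the initial disc.

This raises the question of how much shape alone can achieve. *If the obstacle may become thin, sharp, or almost touch the walls, can the vortices of the Stokes flow be made as strong and as long as we please?*

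To be precise, let $S=\mathbb R\times(0,1)$. An *obstacle* is the closure $K\subset S$ of a bounded Lipschitz Jordan domain, and $\Omega=S\setminus K$. The *order* $N$ of $K$ is the largest number of components of $K\cap\ell$, where $\ell$ runs over the lines making an angle $\pm\pi/12$ with the walls. Convex obstacles have order one, and order two already allows beans and crescents.

Let $\boldsymbol u=(\psi_y,-\psi_x)$ be the Stokes flow of unit flux past $K$, with $\psi=0$ on the lower wall. The flux circulating in an eddy is the difference between the values of $\psi$ at its centre and at its edge. For finite $N$ we prove in Theorem 4.1 that
$$\sup_\Omega|\psi|\le C^N,\qquad u_1\ge3y(1-y)\ \text{ at distances greater than } CN \text{ from } K .$$
Thus the answer is negative within each class of bounded order. On the other hand, $J_1$ and $J_2$ tend to infinity along a family of ellipses (Proposition 4.2). Neither functional therefore bounds the strength or the length of the Stokes vortices from below by a quantity that grows without limit.

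The difficulty is that the energy blows up as the gaps between $K$ and the walls close. The biharmonic maximum principle of Pipher and Verchota [14] has a constant that depends on the domain. Near-wall asymptotics, such as those in [3], concern a body of fixed shape. Conservation of flux does not suffice either. A wedge wider than $\pi$ carries clamped biharmonic functions $r^{1-\lambda}f(\theta)$ with $0<\lambda<1$, which have finite energy at infinity and nevertheless grow. This is the mechanism behind the Sternberg–Koiter paradox [16, 13]. A gap at a flat wall opens into at most a half-plane, which is exactly the borderline case $\lambda=1$.

By duality, we need clamped biharmonic functions in a subdomain of a half-plane to vanish quadratically at a wall point, uniformly in the subdomain. The closest results known to us are the following.

- Kondrat'ev, Kopáček, Lekveishvili and Oleinik [7] studied domains that contain no circular arc wider than $\omega$ around a boundary point. For large $\omega$ they showed that the sector gives the slowest decay. A recent monotonicity formula for such estimates is due to Labourie, Lemenant and Nahon [9].
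- Mayboroda and Maz'ya [10] proved quadratic vanishing in convex domains. They compensate a negative term in a weighted identity by the multiplier $z\cdot\nabla U$, whose boundary contribution has a sign by convexity.
- Kozlov and Maz'ya [8] gave asymptotic formulas near boundaries with a small Lipschitz constant.

We use the weighted identity of [10], but control its negative term through the equation in a sector free of the obstacle. This gives quadratic vanishing without convexity or boundary regularity, under a bound on a crossing number (Proposition 2.3). Some such hypothesis is necessary. Theorem 5.1 exhibits a punctured half-plane in which the decay is slower than in the half-plane itself, so the comparison with the sector in [7] does not extend to $\omega=\pi$.

**Convention.** The letters $C\ge2$ and $c_0>0$ denote absolute constants that may change from line to line. A wall point $(x,0)$ is also written $x$.

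Section 1 expresses $\psi$ through the wall pressure of a Green function. Section 2 proves the decay estimate, and Section 3 bounds the wall pressure. Section 4 contains the results on vortices, and Section 5 the counterexample.

## 1. Preliminaries

### 1.1. Governing equations and weak formulation

We consider
$$-\nu\Delta\boldsymbol u+\nabla p=0,\quad \operatorname{div}\boldsymbol u=0\ \text{ in }\Omega,\qquad \boldsymbol u=0\ \text{ on }\partial\Omega,$$
with $\boldsymbol u\to(6y(1-y),0)$ as $|x|\to\infty$. Unlike [15], we take the channel infinite, so that the wake has room to be long. Put
$$\psi_P=3y^2-2y^3,\qquad \langle f,g\rangle=\int D^2f:D^2g,\qquad [f]_E=\|D^2f\|_{L^2(E)},\qquad [f]^2=\langle f,f\rangle .$$
Fix $\chi_0\in C_c^\infty(S)$ equal to one near $K$. The weak solution is $\psi=\psi_P+\varphi$, where $\varphi$ and the value $c$ of $\psi$ on $K$ are determined by
$$\varphi\in(c-\psi_P)\chi_0+H_0^2(\Omega),\qquad \langle\varphi,\phi\rangle=0\quad\text{for all }\phi\in\mathbb R\chi_0+H_0^2(\Omega).\tag{1.1}$$
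It exists and is unique by the projection theorem.

**Lemma 1.1.** *For every obstacle, $|c|\le C$.*

*Proof.* Let $\chi\ne0$ be the element of $\chi_0+H_0^2(\Omega)$ orthogonal to $H_0^2(\Omega)$. We have $\varphi-(c-\psi_P)\chi\in H_0^2(\Omega)$ and $\langle\varphi,\chi\rangle=0$. Hence $c[\chi]^2=\langle\psi_P\chi,\chi\rangle$. Poincaré's inequality in $S$ gives $[\psi_P\chi]\le C[\chi]$. ∎

We recall Saint-Venant's principle. If $f\in H^2$ is biharmonic in $(0,\infty)\times(0,1)$ and $f=f_y=0$ on the walls, then
$$|D^mf(x,y)|\le Ce^{-c_0x}\sup|f|\qquad(x\ge1,\ m\le3).\tag{1.2}$$
Indeed, Caccioppoli's inequality bounds the energy $E(x)$ to the right of $x$ by $C\sup|f|^2$ at $x=1/2$. It also gives $E(x+1)\le C(E(x)-E(x+1))$, and local regularity [1] completes the argument.

For $z_*=(x_*,y_*)\in\Omega$, let $G\in H_0^2(\Omega)$ be the Green function, defined by $\langle G,\phi\rangle=\phi(z_*)$ for all $\phi\in H_0^2(\Omega)$.

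**Lemma 1.2.** *We have*
$$\psi(z_*)=c+c\int_{\mathbb R}G_{yyy}(x,0)\,dx+(1-c)\int_{\mathbb R}G_{yyy}(x,1)\,dx .$$

*Proof.* Let $f=(1-\chi_0)(\psi_P-c)$. By (1.1), $\psi-c-f\in H_0^2(\Omega)$ and $\langle G,\psi\rangle=0$. Therefore $\psi(z_*)-c=f(z_*)-\langle G,f\rangle$.

The function $f$ vanishes near $K$, equals $-c$ and $1-c$ on the two walls, and has zero normal derivative there. Green's formula, justified at infinity by (1.2), gives the claim. ∎

The two integrals are the pressure differences along the walls in the flow with stream function $G$ and unit viscosity.

### 1.2. Functional spaces in the half-plane

Let $\mathbb H=\{y>0\}$. For a closed set $F$, let $X_F$ be the completion of $C_c^\infty(\mathbb H\setminus F)$ in the norm $[\,\cdot\,]$, with functions extended by zero. We call $U\in X_F$ a *solution in* an open set $O$ if it is biharmonic in $(O\cap\mathbb H)\setminus F$.

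For a wall point $p$, let $B_r(p)$ be the open disc of radius $r$, and let $A_r(p)=\{r/2<|z-p|<r\}$. Define
$$a_U(p,r)=\frac1r[U]_{B_r(p)},\qquad b_U(p,r)=\frac1r\min_{\sigma\in\mathbb R}\,[U-\sigma y^2]_{A_r(p)\cap\mathbb H}.$$
Thus $a$ measures the shear at scale $r$, and $b\le a$ measures the departure from a pure shear flow. We omit $U$ and $p$ when they are clear.

We use three standard facts, whose constants do not depend on $F$.

- **(P)** Let $E$ be a half-disc or half-annulus centred on the wall, with radii comparable to $r$. If $U=\nabla U=0$ on the wall, then $r^{-2}\|U\|_{L^2(E)}+r^{-1}\|\nabla U\|_{L^2(E)}\le C[U]_E$. This follows by integrating along circles.
- **(C)** If $U$ is a solution in $B_r$, then $[U]_{B_r}\le C[U]_{A_r}$. This follows by testing with a cutoff times $U$ and using (P).
- **(R)** If $B_r(x)$ misses $F$ and $U$ is a solution there, then $U$ is smooth up to the wall and $|U_{yyy}(x,0)|\le Cr^{-2}[U]_{B_r(x)}$; see [1].

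## 2. Decay estimates at a wall point

We place the wall point at the origin and write $z=e^{t+i\theta}$, with $(t,\theta)\in\Sigma=\mathbb R\times(0,\pi)$. Let $\Gamma$ be the closed sector $\pi/12\le\theta\le11\pi/12$. We first treat sets $F$ that meet $\Gamma$ at every radius, and then sets that avoid its interior.

### 2.1. Exponential weights

The following lemma uses the method of Combes and Thomas [4].

**Lemma 2.1.** *Let $U\in X_F$.*

*(i) If $U$ is a solution outside $\overline{B_\rho}$, then $[U]_{\{|z|>r\}}\le C(\rho/r)^{3/4}[U]$ for $r\ge\rho$.*

*(ii) If every circle centred at $0$ meets $F\cap\Gamma$ and $U$ is a solution in $B_R$, then*
$$\sup_{r\le R}a(r)^2+\int_0^Rb(r)^2\frac{dr}r\le CR^{-2}[U]^2.\tag{2.1}$$

*Proof.* For $U=e^tu(t,\theta)$ we have
$$[U]^2=\iint_\Sigma u_{tt}^2+2u_{t\theta}^2+u_{\theta\theta}^2+2u_t^2-2u_\theta^2+u^2 .$$
On each annulus, $[U]$ is uniformly comparable to the corresponding $H^2$ norm of $u$.

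Let $\mu(t)$ be smooth and constant near each of $\pm\infty$, with $|\mu'|\le\lambda\le1$ and $|\mu''|\le\varepsilon\le1$. Put $v=e^{-\mu}u$. Polarizing the formula above and expanding gives
$$\langle U,e^{-2\mu}U\rangle\ge Q_\lambda(v)-C\varepsilon\|v\|_{H^2(\Sigma)}^2,$$
$$Q_\lambda(v)=\iint_\Sigma v_{tt}^2+2v_{t\theta}^2+v_{\theta\theta}^2+(2-6\lambda^2)v_t^2-2(1+\lambda^2)v_\theta^2 .$$
Here we dropped the nonnegative term $(1-\mu'^2)^2v^2$.

A function $f$ clamped on an interval of length at most $\pi/k$ satisfies
$$\int f''^2\ge4k^2\int f'^2,\qquad \int f'^2\ge k^2\int f^2 .$$
With $k=1$, these inequalities show that $Q_{3/4}$ is coercive on $H_0^2(\Sigma)$.

In case (ii) we may take $k=12/11$ on each slice, and so
$$Q_1(v)\ge\iint v_{tt}^2-2(2-k^2)v_t^2+4k^2(k^2-1)v^2 .$$
Since $3k^4>4$, we have $4k^2(k^2-1)>(2-k^2)^2$. By Plancherel's theorem and the strictness of this inequality, $Q_1$ is coercive on the functions considered.

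Fix $\varepsilon$ small. If $\mu=0$ near the complement of the set where $U$ is a solution, then $\langle U,e^{-2\mu}U\rangle=[U]^2$. Consequently
$$\int e^{-2\mu}|D^2U|^2\,dz\le C[U]^2 .$$

For (i), take $\mu=0$ for $t\le\log\rho+1$ and $-3/4\le\mu'\le0$, with $\mu'=-3/4$ on $[\log\rho+C,\log r]$.

For (ii), take $\mu=0$ for $t\ge\log R-1$ and $0\le\mu'\le1$, with $\mu'=1$ on $[-n,\log R-C]$. Letting $n\to\infty$ gives $\int_{B_R}|z|^{-2}|D^2U|^2\le CR^{-2}[U]^2$, which implies (2.1). ∎

### 2.2. The borderline case

For general $F$ the form $Q_1$ is indefinite. We now recover its positivity from the equation in $\Gamma$.

**Lemma 2.2.** *Suppose that $F$ misses the origin and the interior of $\Gamma$. If $U\in X_F$ is a solution in $B_R$, then (2.1) holds.*

*Proof.* We normalize $R=1$ and $[U]=1$. Primes on functions of $\theta$ denote $\theta$-derivatives, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(0,\pi)$.

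*Step 1: an identity.* Let $\eta\in C_c^\infty(B_1)$ equal one on $B_{1/2}$, and write $\eta U=e^{2t}v$. Put $s(\theta)=\sin^2\theta$. By (R), $v=Ts+O(e^t)$ in $C^2$ as $t\to-\infty$, for some number $T$.

For $\phi\in X_F$ with compact support away from the origin, the equation becomes
$$\iint_\Sigma v_{tt}\phi_{tt}+2v_{t\theta}\phi_{t\theta}+v_{\theta\theta}\phi_{\theta\theta}-4v_t\phi_t-4v_\theta\phi_\theta-4v_{tt}\phi_t-4v_{t\theta}\phi_\theta=g(\phi).\tag{2.2}$$
The functional $g(\phi)=\langle\eta U,\phi\rangle-\langle U,\eta\phi\rangle$ satisfies $|g(\phi)|\le C\|\phi\|_{H^2((-1,0)\times(0,\pi))}$.

Decompose each $f\in H_0^2(0,\pi)$ as $f=\alpha s+w$ with $(w',s')=0$. The first eigenvalue of the clamped column problem $f''''=-\Lambda f''$ is $4$, with eigenfunction $s$. The second is $(2\xi/\pi)^2>8$, where $\xi=4.493\ldots$ solves $\tan\xi=\xi$. Hence
$$\|f''\|^2-4\|f'\|^2=\|w''\|^2-4\|w'\|^2\ge\tfrac12\|w''\|^2\ge4\|w'\|^2.\tag{2.3}$$

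Write $v=\alpha(t)s+w$ accordingly, and set
$$e(t)=\|w_{\theta\theta}\|^2+\|v_{t\theta}\|^2+\|v_{tt}\|^2,$$
$$q(t)=\|v_{tt}\|^2+2\|v_{t\theta}\|^2+\|v_{\theta\theta}\|^2-4\|v_t\|^2-4\|v_\theta\|^2 .$$
Then $|q|+|d\alpha/dt|^2\le Ce$, and $e$ is integrable.

For $t_0\le-2$, let $\omega(t)$ be a translate of a fixed smooth step that rises from $0$ to $1$ on $[t_0,t_0+1]$. Test (2.2) with $\omega v$, and integrate the last two terms by parts. This produces $\int\omega q\,dt+2\iint\omega_t\,v_\theta^2$, together with terms that contain both a derivative of $\omega$ and a $t$-derivative of $v$. As $\|s'\|^2=\pi/2$, we obtain
$$g(v)=\int\omega q\,dt+\pi\alpha(t_0)^2+O\big(E_0+|\alpha(t_0)|E_0^{1/2}\big),\qquad E_0=\int_{t_0}^{t_0+1}e\,dt.\tag{2.4}$$
Letting $t_0\to-\infty$ gives $\int q\,dt\le C$.

It suffices to prove that $\int e\,dt\le C$. Indeed, (2.4) then bounds $\alpha$ uniformly. For $r\le e^{-2}$ we have
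$$b(r)^2\le C\int_{\log r-1}^{\log r}e\,dt,\qquad a(r)\le C\Big(|\alpha(\log r)|+\Big(\int e\,dt\Big)^{1/2}\Big),$$
where the second bound uses (C). Together these give (2.1).

*Step 2: high frequencies.* The function $v$ differs from an element of $H_0^2(\Sigma)$ by $Ts$ times a smooth step in $t$. Its Fourier transform in $t$ is therefore, for almost every $\tau\ne0$, a function $f\in H_0^2(0,\pi)$. We again write $f=\alpha s+w$. By (2.3) and Plancherel's theorem, $\int q\,dt=\int q_\tau(f)\,d\tau$ and $\int e\,dt=\int e_\tau(f)\,d\tau$, where
$$q_\tau(f)=\|f''\|^2-4\|f'\|^2+\tau^2(2\|f'\|^2-4\|f\|^2)+\tau^4\|f\|^2,$$
$$e_\tau(f)=\|w''\|^2+\tau^2\|f'\|^2+\tau^4\|f\|^2 .$$
For $\tau^2\ge2$,
$$q_\tau(f)\ge\tfrac12\|w''\|^2+2\tau^2(\|f'\|^2-\|f\|^2)+\tau^2(\tau^2-2)\|f\|^2\ge c_0\,e_\tau(f).$$
The last inequality is immediate for $\tau^2\ge3$. For $2\le\tau^2\le3$ it follows from $\|f'\|^2-\|f\|^2\ge\frac\pi8|\alpha|^2-C|\alpha|\,\|w'\|$.

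*Step 3: low frequencies.* Let $0<\tau^2\le2$. Define $\Phi(\theta)=\sin^2\big(\frac65(\theta-\frac\pi{12})\big)$ on $[\frac\pi{12},\frac{11\pi}{12}]$, and $\Phi=0$ elsewhere. Direct integration gives
$$\|\Phi\|^2=\tfrac{5\pi}{16},\quad \|\Phi'\|^2=\tfrac{3\pi}5,\quad \|\Phi''\|^2=\tfrac{432\pi}{125},\quad (s',\Phi')=\tfrac{18}{11},\quad (s,\Phi)=\tfrac{5\pi}{24}+\tfrac9{22}.$$
In particular,
$$q_\tau(\Phi)=\pi(1.056-0.05\tau^2+0.3125\tau^4)<7.\tag{2.5}$$

Put $m(f)=(f',\Phi')+\tau^2(f,\Phi)$. The component of $\Phi'$ orthogonal to $s'$ has squared norm $\frac{3\pi}5-\frac2\pi(\frac{18}{11})^2<\frac14$. Hence
$$m(s)\ge1.6+\tau^2,\qquad |m(w)|\le(0.5+\tau^2)\|w'\| .$$
It follows that $|\alpha|\le\frac58|m(f)|+0.7\|w'\|$, and so
$$|\alpha|^2\le0.6|m(f)|^2+1.5\|w'\|^2.\tag{2.6}$$

Let $\sigma=\tau^2(2-\tau^2)$, which is at most $\min(1,2\tau^2)$. By (2.3) and $\|f\|\le\|f'\|$,
$$q_\tau(f)\ge4\|w'\|^2-\sigma\|f'\|^2\ge3\|w'\|^2-\tfrac\pi2\sigma|\alpha|^2 .$$
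Together with (2.6), this shows that for every $f\in H_0^2(0,\pi)$
$$\tilde q(f):=q_\tau(f)+2\tau^2|m(f)|^2\ge0.6\|w'\|^2+0.1\tau^2|m(f)|^2 .$$
Using (2.6) and (2.3) once more, we get $\tilde q(f)\ge c_0\,e_\tau(f)$.

We now use the equation. Since $F$ misses the interior of $\Gamma$, we may test (2.2) with $\beta(t)\Phi(\theta)$ for any $\beta\in C_c^\infty(\mathbb R)$. In terms of the associated Hermitian forms, this gives
$$q_\tau(f,\Phi)=4i\tau\,m(f)+\gamma(\tau),\qquad \int_{\tau^2\le2}|\gamma|^2d\tau\le C .$$
With $m_0=m(\Phi)$, which is real, we obtain $\tilde q(f,\Phi)=(4i\tau+2\tau^2m_0)\,m(f)+\gamma$. Since
$$|4i\tau+2\tau^2m_0|^2=2\tau^2(8+2\tau^2m_0^2),$$
the Cauchy–Schwarz inequality for $\tilde q$ and (2.5) yield
$$\sqrt2\,|\tau\,m(f)|\le\left(\frac{7+2\tau^2m_0^2}{8+2\tau^2m_0^2}\right)^{1/2}\tilde q(f)^{1/2}+|\gamma| .$$
The fraction is uniformly less than one. Therefore
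$$q_\tau(f)=\tilde q(f)-2\tau^2|m(f)|^2\ge c_0\,e_\tau(f)-C|\gamma|^2 .$$
Integrating over all frequencies gives $\int e\,dt\le C\int q\,dt+C\le C$. ∎

### 2.3. Combining the two cases

**Proposition 2.3.** *Let $U\in X_F$ be a solution in $B_R$. Suppose that the set $W=\{|z|:z\in F\cap\Gamma\}\cap(0,R)$ has at most $n$ components. Then*
$$\sup_{r\le R}a(r)^2+\int_0^Rb(r)^2\frac{dr}r\le C^{n+1}a(R)^2 .$$

*Proof.* Up to finitely many points, $(0,R)$ is a union of at most $2n+1$ intervals, each contained in $W$ or disjoint from it. By iteration, it suffices to prove
$$\sup_{\rho\le r\le R}a(r)^2+\int_\rho^Rb(r)^2\frac{dr}r\le Ca(R)^2\tag{2.7}$$
when $\rho>0$ and $(\rho,R)$ is of one of these two types. We may assume that $R/\rho$ exceeds a large absolute constant, because $a(r)\le(R/r)a(R)$.

Let $F'$ be the closure of $F\cap\{\rho<|z|<R\}$. If $(\rho,R)\subset W$, add to $F'$ the part of the ray $\theta=\pi/2$ outside this annulus. Then Lemma 2.1(ii) or Lemma 2.2 applies to $F'$.

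Take a cutoff $\eta$ supported in the annulus and equal to one for $2\rho\le|z|\le R/2$. Then $\eta U\in X_{F'}$, and for $\phi\in X_{F'}$
$$\langle\eta U,\phi\rangle=\langle\eta U,\phi\rangle-\langle U,\eta\phi\rangle .$$
The right side is the sum of an integral over $A_{2\rho}$ and an integral over $A_R$. Representing these two functionals in $X_{F'}$, and using (P), we get
$$\eta U=V_1+V_2,\qquad [V_1]\le C\rho\,a(2\rho),\qquad [V_2]\le CR\,a(R).$$
Here $V_1$ is a solution outside $\overline{B_{2\rho}}$, and $V_2$ is a solution in $B_{R/2}$.

Apply Lemma 2.1(i) to $V_1$, the estimate (2.1) to $V_2$, and (C) to $U$. For $4\rho\le r\le R/2$ we find
$$a(r)\le Ca(R)+C(\rho/r)^{7/4}a(2\rho),\qquad b(r)\le b_{V_2}(r)+C(\rho/r)^{7/4}a(2\rho).$$
We also have $a(2\rho)\le(r/2\rho)\,a(r)$. Choosing $r/\rho$ to be a large absolute constant, we can absorb the last term in the first inequality. This gives $a(2\rho)\le Ca(R)$, and (2.7) follows. ∎

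By Sobolev's inequality and (P), Proposition 2.3 gives $|U(z)|\le C^{n+1}a(R)|z|^2$ in $B_{R/2}$.

**Remark 1.** Let $K$ have order $N$, and let $F=K\cup\{y\ge1\}$, so that $X_F=H_0^2(\Omega)$. Then Proposition 2.3 applies at every wall point with $R\le1$ and $n=2N$. Indeed, $K$ is arcwise connected, so either $K\subset\Gamma$ or every component of $K\cap\Gamma$ meets one of the two sides of $\Gamma$. Adding a line segment to $F$ raises $n$ by at most one.

## 3. The pressure along the wall

### 3.1. Two local estimates

The first estimate handles the parts of the wall that stay away from $F$.

**Lemma 3.1.** *Let $U\in X_F$ be a solution outside $\overline{B_\rho(p)}$. Let $E$ be a measurable set of wall points $x$ such that $B_{\rho/20}(x)$ misses $F$ and $U$ is a solution in $B_{\rho/20}(x)$. Then*
$$\int_E|U_{yyy}(x,0)|\,dx\le C\rho^{-1}[U].$$

*Proof.* The part with $|x-p|\le2\rho$ is bounded by (R). For $r\ge2\rho$, use (R), the Cauchy–Schwarz inequality, Fubini's theorem and Lemma 2.1(i). They bound the part with $r\le|x-p|\le2r$ by
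$$C\rho^{-2}(r\rho)^{1/2}[U]_{\{|z-p|>r/2\}}\le C\rho^{-1}(\rho/r)^{1/4}[U].$$
Now sum over dyadic $r$. ∎

When the wall runs into a narrow gap, each dyadic scale could contribute an amount of order $a$ to the pressure. The next lemma shows that the contribution is only of order $b^2/a$, which is summable.

**Lemma 3.2.** *Assume the hypotheses of Proposition 2.3 and $0\notin F$. Let $L\le R/2$ and $0<\beta\le1/2$, and suppose that $\operatorname{dist}(x,F)\ge\beta x$ for $0<x\le L$. Then*
$$\left|\int_0^LU_{yyy}(x,0)\,dx\right|\le C^{n+1}\beta^{-4}a(R).$$

*Proof.* The function $Z=\pi-\theta+\sin\theta\cos\theta$ is biharmonic. It satisfies $Z(0)=\pi$ and $Z'(0)=0$, and it vanishes to third order at $\theta=\pi$.

Let $\kappa(\theta)$ rise from $0$ to $1$ on $[\beta/4,\beta/2]$. For small $\varepsilon$, let $\omega(|z|)$ be a cutoff equal to one on $[\varepsilon,L/4]$ and supported in $(\varepsilon/2,L/2)$. The support of $\omega(1-\kappa)$ misses $F$, so Green's formula gives
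$$\pi\int_0^L\omega\,U_{yyy}\,dx=\langle U,\omega Z\rangle-\langle U,\omega\kappa Z\rangle .$$
The first term equals $\int U\Delta^2(\omega Z)$. It involves only the two annuli where $\omega$ is not constant, so it is at most $C\sup_{r\le R}a(r)$. By (R), removing $\omega$ from the left side costs at most $C\beta^{-2}\sup_{r\le R}a(r)$.

For the second term, take a radial partition of unity $1=\int_0^\infty\eta_r\,dr/r$, with $\eta_r(z)=\eta(|z|/r)$ supported in $A_r$. Write
$$f_r=\eta_r\,\omega\kappa Z=y^2m_r .$$
Then $m_r$ is smooth up to the wall, and $|D^jm_r|\le C\beta^{-4}r^{-2-j}$ for $j\le2$.

On $A_r\cap\mathbb H$ write $U=\sigma y^2+w$ with $[w]_{A_r\cap\mathbb H}=rb(r)$. The function $y^2$ is orthogonal to all compactly supported clamped functions. Hence
$$|\langle U,f_r\rangle|=|\langle w,f_r\rangle|\le C\beta^{-4}b(r).$$
Moreover, $m_rU$ is an admissible test function, so
$$0=\langle U,m_rU\rangle=\sigma\langle U,f_r\rangle+\langle w,m_rw\rangle .$$
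This gives $|\sigma|\,|\langle U,f_r\rangle|\le C\beta^{-4}b(r)^2$. By (C), $a(r)\le C(|\sigma|+b(r))$. Combining the three bounds,
$$|\langle U,f_r\rangle|\le C\beta^{-4}\,b(r)^2/a(r),$$
where the right side is read as zero if $a(r)=0$.

Finally, let $E_j=\{r\le R:2^j\le a(r)<2^{j+1}\}$. Proposition 2.3, applied at the radius $\sup E_j$, gives
$$\int_{E_j}\frac{b^2}{a}\,\frac{dr}r\le C^{n+1}2^j .$$
Only indices with $2^j\le C^{n+1}a(R)$ occur. Summing over them finishes the proof. ∎

### 3.2. The Green function of the channel

**Proposition 3.3.** *If $K$ has order $N<\infty$, then for every pole $z_*\in\Omega$*
$$\left|\int_{\mathbb R}G_{yyy}(x,0)\,dx\right|\le C^N .$$

*Proof.* Let $F=K\cup\{y\ge1\}$.

*Step 1: the wall far from $K$.* Sobolev's inequality and (P) give $|\phi(z_*)|\le Cy_*[\phi]$, so $[G]\le Cy_*$. By Proposition 2.3 and Remark 1,
$$a_G(x,r)\le C^N\qquad(x\in\mathbb R,\ r\le y_*).\tag{3.1}$$
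Put $d(x)=\operatorname{dist}(x,K)$ and $\mathcal X=\{x:d(x)\le y_*/10\}$. Lemma 3.1 with $\rho=y_*$ gives
$$\int_{\mathbb R\setminus\mathcal X}|G_{yyy}|\,dx\le C.\tag{3.2}$$
We may therefore assume that the compact set $\mathcal X$ is nonempty.

*Step 2: pockets.* For each $x\in\mathcal X$, choose a segment $\gamma_x$ from $x$ to a nearest point of $K$. These segments avoid $z_*$, and by the triangle inequality they are pairwise disjoint outside $K$. They are thus disjoint cross-cuts joining the two boundary components of the doubly connected domain $\mathbb H\setminus K$.

For $x<x'$, let $\Omega(x,x')$ be the bounded domain cut off by $\gamma_x$ and $\gamma_{x'}$. We call it a *pocket*. It is adjacent to the wall interval $(x,x')$, and an intermediate cut splits it into two disjoint pockets.

We claim that
$$\left|\int_{x'}^{x''}G_{yyy}\,dx\right|\le C^N\quad\text{if }x'<x''\text{ lie in }\mathcal X\text{ and }z_*\notin\Omega(x',x'').\tag{3.3}$$
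To see that this suffices, let $x_-=\min\mathcal X$ and
$$\xi=\sup\{x\in\mathcal X:z_*\notin\Omega(x_-,x)\},$$
where $\Omega(x_-,x_-)$ is empty. Then (3.3) applies to any two points of $\mathcal X$ lying strictly on the same side of $\xi$. By continuity, it bounds the integrals over the convex hulls of $\mathcal X\cap(-\infty,\xi)$ and $\mathcal X\cap(\xi,\infty)$. The rest of the wall is covered by (3.2).

To prove (3.3), translate so that the minimum $\varepsilon$ of $d$ on $[x',x'']$ is attained at $0$. The two sides of $0$ are treated alike, so we consider only $[0,x'']$.

*Step 3: closing the narrowest gap.* Let $F'=F\cup\gamma_0$, and let $G'$ be the orthogonal projection of $G$ onto $X_{F'}$. It is the Green function for $F'$, and it also satisfies (3.1).

Let $\eta$ be a cutoff equal to one on $B_{3\varepsilon/2}(0)$ and supported in $B_{2\varepsilon}(0)$. Since $(1-\eta)G\in X_{F'}$,
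$$[G-G']\le[\eta G]\le C^N\varepsilon .$$
The function $G-G'\in X_F$ is a solution outside $\overline{B_\varepsilon(0)}$. By Lemma 3.1, its contribution on $[3\varepsilon,x'']$ is at most $C^N$. By (R) and (3.1), so is the contribution of $G$ on $[0,\min(3\varepsilon,x'')]$.

It remains to bound $\int_IG'_{yyy}\,dx$, where $I=[3\varepsilon,x'']$ and $x''>3\varepsilon$. On $I$ we have
$$\operatorname{dist}(x,\gamma_0)\ge x-\varepsilon\ge d(x)/2 .$$

*Step 4: dividing the wall.* Put $\delta_k=2^{-k}d(x'')$. Let $x_k$ be the largest point of $I$ with $d(x_k)\le\delta_k$, and let $m$ be the last index for which such a point exists. Set $x_{m+1}=3\varepsilon$. Then $x_0=x''$, $d(x_k)=\delta_k$ for $k\le m$, and
$$\operatorname{dist}(x,F')\ge\delta_k/4\qquad(x_{k+1}\le x\le x_0,\ 0\le k\le m).\tag{3.4}$$

Let $M\ge8$ be a number to be chosen. Call $k$ *long* if $x_k-x_{k+1}>M\delta_k$ or $k=m$. List the long indices as $k_1<\dots<k_J=m$, set $k_0=-1$, and write
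$$p_j=x_{k_j},\qquad \rho_j=\delta_{k_j},\qquad q_j=x_{k_{j-1}+1},\qquad R_j=\delta_{k_{j-1}+1}.$$
The intervals $[p_j,q_j]$ and $[q_{j+1},p_j]$, for $1\le j\le J$, partition $I$. No step inside $[p_j,q_j]$ is long, so (3.4) gives
$$q_j-p_j\le2MR_j,\qquad \operatorname{dist}(x,F')\ge\frac{x-p_j}{8M}\quad\text{on }[p_j,q_j].\tag{3.5}$$

Let $\eta_j$ equal one on $B_{2\rho_j}(p_j)$ and be supported in $B_{3\rho_j}(p_j)$. Define
$$U_0=G',\qquad U_j=(1-\eta_j)\,G'\,\mathbf 1_{\Omega(0,p_j)}\quad(j\ge1).$$
The boundary of this pocket consists of parts of $F'$, the wall, and $\gamma_{p_j}$, near which $1-\eta_j$ vanishes. Hence $U_j\in X_{F'}$. The pocket does not contain $z_*$, so $U_j$ is a solution outside $\overline{B_{3\rho_j}(p_j)}$. It agrees with $G'$ near each wall point of $(0,p_j-3\rho_j)$.

Set
$$\alpha_j=\sup_{3\varepsilon\le x\le q_j}a_{U_{j-1}}(x,8R_j).$$
The function $U_{j-1}$ is a solution in each of the discs occurring here, and $\alpha_1\le C^N$ by (3.1).

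Test the equation for $G'$ with $(1-\eta_j)U_j$ and use (P). This bounds $[U_j]$ by $C$ times the Hessian norm of $G'\mathbf 1_{\Omega(0,p_j)}$ on the annulus $2\rho_j<|z-p_j|<3\rho_j$. On the part of that annulus inside the pocket, $G'=U_{j-1}$. Proposition 2.3 therefore gives
$$\rho_j^{-1}[U_j]\le C\,a_{U_{j-1}}(p_j,3\rho_j)\le C^N\alpha_j.\tag{3.6}$$

For $j<J$ we have $8R_{j+1}=4\rho_j$ and $p_j-q_{j+1}>M\rho_j$. Lemma 2.1(i) and (3.6) give $\alpha_{j+1}\le C^NM^{-3/4}\alpha_j$. We now fix $M=C_1^N$, with $C_1$ an absolute constant so large that $\alpha_{j+1}\le\alpha_j/2$. Then $\sum_j\alpha_j\le C^N$.

*Step 5: summation.* We bound the integral of $G'_{yyy}$ on four kinds of intervals.

- On the part of $[p_j,q_j]$ within distance $R_j$ of $p_j$, apply Lemma 3.2 to $U_{j-1}$ with $\beta=1/(8M)$. The result is $C^NM^4\alpha_j$.
- On the rest of $[p_j,q_j]$, apply (R) to $U_{j-1}$ in discs of radius $R_j/(8M)$. By (3.5), the result is $CM^3\alpha_j$.
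- On the part of $[q_{j+1},p_j]$ within distance $4\rho_j$ of $p_j$, apply (3.4), (R) and Proposition 2.3 to $U_{j-1}$. The result is $C^N\alpha_j$.
- On the rest of $[q_{j+1},p_j]$, apply Lemma 3.1 to $U_j$. By (3.6), the result is $C^N\alpha_j$.

The total is at most $C^NM^4\sum_j\alpha_j\le C^N$. This proves (3.3). ∎

## 4. Strength and length of the vortices

We can now answer the question posed in the introduction.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $K$ be an obstacle of order $N<\infty$, and let $\psi$ be given by (1.1). Then*
$$\sup_\Omega|\psi|\le C^N .$$
*If $K\subset\{x\le0\}$, then*
$$|D^m(\psi-\psi_P)(x,y)|\le C^Ne^{-c_0x}\quad(x\ge1,\ m\le2),\qquad u_1(x,y)\ge3y(1-y)\quad(x\ge CN).$$
*In particular, no reversed flow, interior stagnation point or closed streamline reaches the region $x\ge CN$. The same statements hold upstream.*

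*Proof.* Reflection in the axis of the channel preserves the order, so Proposition 3.3 applies to both walls. Lemmas 1.1 and 1.2 give the bound on $\psi$, and (1.2) gives the exponential estimate.

For $x\ge CN$ we then have $|\varphi_{yy}|\le3/2$. Since $\varphi_y$ vanishes on both walls, $|\varphi_y|\le3y(1-y)$. Hence $u_1=6y(1-y)+\varphi_y\ge3y(1-y)$.

A closed streamline cannot meet this region, because $u_1=0$ at its rightmost point. The upstream statements follow by reflection in $x$. ∎

The two vortex functionals behave quite differently.

**Proposition 4.2.** *Let $K\subset[-\ell,0]\times(0,1)$ have order $N<\infty$, and evaluate $J_1$ and $J_2$ on $D=(-\ell-1,1)\times(0,1)$. If the fluid part of some vertical section has length $\varkappa$, then*
$$\min\Big\{\frac{J_1}2,\ J_2+\frac{|D|}2\Big\}\ge\int_D(\det\nabla\boldsymbol u)_+\ge\frac2{\ell+2}\Big(\frac1\varkappa-C^N\Big).$$

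*Proof.* The first inequality follows from $|\nabla\times\boldsymbol u|^2\ge4\det\nabla\boldsymbol u$ and $h(t)\ge t_+-\frac12$.

For the second, extend $\boldsymbol u$ by zero to $K$ and put $\mathcal M(x)=\int_0^1u_1^2\,dy$. If $\varphi\in C_c^\infty(S)$, incompressibility and an integration by parts give
$$\mathcal M'=-2\int_0^1u_1\,\partial_yu_2\,dy,\qquad \mathcal M''=-2\int_0^1\det\nabla\boldsymbol u\,dy .$$
By density, the second identity holds in distributions for every $\varphi\in H_0^2(S)$.

The Dirichlet Green function of $-d^2/dx^2$ on $(-\ell-1,1)$ lies between $0$ and $(\ell+2)/4$. At both endpoints, $\mathcal M\le C^N$ by Theorem 4.1. Thus, on this interval,
$$\mathcal M(x)\le C^N+\frac{\ell+2}2\int_D(\det\nabla\boldsymbol u)_+ .$$
At the given section the flux is one, so $\mathcal M\ge1/\varkappa$ by the Cauchy–Schwarz inequality. We may assume that this section meets $K$, since otherwise $\varkappa=1$ and there is nothing to prove. ∎

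**Remark 2.** Take ellipses of fixed area, centred on the axis of the channel, whose vertical diameter tends to one. Their perimeters stay bounded, while $J_1\to\infty$ and $J_2\to\infty$. They all have order one, so the strength of their eddies and the length of their wakes are bounded by absolute constants.

## 5. A punctured half-plane with slower decay

For the Laplacian, the maximum principle shows that shrinking a domain cannot slow the decay at a boundary point. We show that this is false for the clamped bilaplacian in a half-plane. In particular, the bound on $n$ in Proposition 2.3 cannot simply be dropped.

**Theorem 5.1.** *There exist $\varepsilon,\lambda\in(0,1)$ with the following property. Let*
$$F=\{0\}\cup\{\varepsilon^j(\pm1,3):j\in\mathbb Z\}.$$
*There is a nonzero function $U$, biharmonic in $\mathbb H\setminus F$, such that $\eta U\in X_F$ for every $\eta\in C_c^\infty(\mathbb R^2)$ and*
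$$U(\varepsilon z)=-\varepsilon^{1+\lambda}U(z).$$
*Consequently, $U$ is not $O(|z|^2)$ at the origin, and $a_U(0,r)$ is unbounded as $r\to0$.*

*Proof.* Boggio's Green function [2] of the half-plane is $\frac{yy'}{4\pi}g(z,z')$, where
$$g(z,z')=1-\frac{\log(1+\sigma)}\sigma,\qquad \sigma=\frac{4yy'}{|z-z'|^2},\qquad g(z,z)=1 .$$
The function $g$ is invariant under dilations, and $g=\sigma/2+O(\sigma^2)$ as $\sigma\to0$.

Let $z_\pm=(\pm1,3)$. For $0\le\lambda<1$ put
$$U(z)=y\sum_{j\in\mathbb Z}(-1)^j\varepsilon^{\lambda j}\big(g(z,\varepsilon^jz_+)+g(z,\varepsilon^jz_-)\big).$$
On compact subsets of $\overline{\mathbb H}\setminus\{0\}$, the terms with large $|j|$ are $O(\varepsilon^{\lambda j+|j|})$, together with their derivatives. So $U$ is biharmonic off $F$, clamped on the wall, even in $x$, and satisfies the stated scaling law. It is nonzero because its poles do not cancel.

We have $U(z_\pm)=3\Theta(\lambda)$, where
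$$\Theta(\lambda)=g_0+\sum_{j\ge1}(-1)^j(\varepsilon^{\lambda j}+\varepsilon^{-\lambda j})\,g_j,\qquad g_j=g(z_+,\varepsilon^jz_+)+g(z_+,\varepsilon^jz_-).$$
Here
$$g_0=2-\tfrac19\log10=1.744\ldots,\qquad g_j=3.6\,\varepsilon^j+O(\varepsilon^{2j})\quad(j\ge1).$$
Therefore, uniformly in $\lambda\in[0,1)$,
$$\Theta(\lambda)=g_0-3.6\,\frac{\varepsilon^{1-\lambda}}{1+\varepsilon^{1-\lambda}}+O(\varepsilon).$$
Fix $\varepsilon$ small. Then $\Theta(0)>0$, whereas $\Theta(\lambda)<0$ for $\lambda$ close to one, because $g_0<1.8$. Choose a zero $\lambda\in(0,1)$ of $\Theta$. By the scaling law, $U$ vanishes on all of $F$.

Near each puncture, $U$ belongs to $H^2\cap C^1$ and vanishes at the puncture. Logarithmic cutoffs therefore approximate it in $H^2$ by functions that vanish nearby. At the origin an ordinary cutoff suffices, since $[U]_{B_r}=O(r^\lambda)$. Thus $\eta U\in X_F$.

Finally, the scaling law gives $a_U(0,\varepsilon^j)=\varepsilon^{-(1-\lambda)j}a_U(0,1)$, which tends to infinity. ∎

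**Remark 3.** The example uses the familiar fact that an isolated point prescribes the value of a clamped plate but not its slope; see [11, 12]. It says nothing about connected obstacles, which prescribe both.

## 6. Conclusion

For one obstacle of order $N$ in an infinite Stokes channel flow, every eddy carries at most $C^N$ times the through-flux and ends within $CN$ channel widths of the obstacle. For convex obstacles both bounds are universal, although the curl and *det-grad* functionals are unbounded in that class.

We have not decided whether the dependence on $N$ can be removed for a single obstacle. Theorem 5.1 shows that the underlying decay estimate cannot hold for arbitrary closed sets, so an extension of our argument would have to use connectedness at each scale. Our results also do not cover the Navier–Stokes wakes simulated in [15].

## References

[1] S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, *Comm. Pure Appl. Math.* 12 (1959), 623–727.

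[2] T. Boggio, Sulle funzioni di Green d'ordine $m$, *Rend. Circ. Mat. Palermo* 20 (1905), 97–135.

[3] D. Bonheure, M. Hillairet, C. Patriarca and G. Sperone, Long-time behavior of an anisotropic rigid body interacting with a Poiseuille flow in an unbounded 2D channel, arXiv:2406.01092.

[4] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973), 251–270.

[5] K. Goto, K. Nakajima and H. Notsu, Twin vortex computer in fluid flow, *New J. Phys.* 23 (2021), 063051.

[6] H. Kasumba and K. Kunisch, Vortex control in channel flows using translational invariant cost functionals, *Comput. Optim. Appl.* 52 (2012), 691–717.

[7] V. A. Kondrat'ev, J. Kopáček, D. M. Lekveishvili and O. A. Oleinik, Sharp estimates in Hölder spaces and the exact Saint-Venant principle for solutions of the biharmonic equation, *Proc. Steklov Inst. Math.* 166 (1986), 97–116.

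[8] V. Kozlov and V. Maz'ya, Asymptotic formula for solutions to elliptic equations near the Lipschitz boundary, *Ann. Mat. Pura Appl.* 184 (2005), 185–213.

[9] C. Labourie, A. Lemenant and M. Nahon, Regularity of planar Griffith minimizers with connected cracks through a monotonicity formula, arXiv:2611.09562.

[10] S. Mayboroda and V. Maz'ya, Boundedness of the Hessian of a biharmonic function in a convex domain, arXiv:math/0611058.

[11] M. Müller, On positivity of the biharmonic equation on 2D annuli with mixed Dirichlet–Navier boundary conditions, arXiv:2612.05636.

[12] M. Nakai and L. Sario, Green's function of the clamped punctured disk, *J. Austral. Math. Soc. Ser. B* 20 (1977), 175–181.

[13] H. K. Moffatt and B. R. Duffy, Local similarity solutions and their limitations, *J. Fluid Mech.* 96 (1980), 299–313.

[14] J. Pipher and G. Verchota, A maximum principle for biharmonic functions in Lipschitz and $C^1$ domains, *Comment. Math. Helv.* 68 (1993), 385–414.

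[15] J. S. H. Simon and H. Notsu, A shape optimization problem constrained with the Stokes equations to address maximization of vortices, arXiv:2104.09741.

[16] E. Sternberg and W. T. Koiter, The wedge under a concentrated couple: a paradox in the two-dimensional theory of elasticity, *J. Appl. Mech.* 25 (1958), 575–581.
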